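# Can the Evaluator Watch Deployment? Policy Regret with Reactive Counterfactual Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A selector choosing among $K$ prompt–adapter configurations can learn from an evaluator that estimates each candidate's loss on its own history. Existing low-switch guarantees for this setting require the whole evaluator to be independent of deployment. We let the evaluator see everything deployed so far, and require only that each report be unbiased given the earlier reports. Lazy exponential weights then has regret $\Omega(T^{2/3})$ at every learning rate, even when the report errors are independent fair signs shared by all candidates. Refreshing on a report-independent clock removes this failure and recovers the known expected bound with the same constants. For influence horizon $m$, a block variant has policy regret $O(\sqrt{(1+m)T\log(K/\delta)})$ with probability $1-\delta$. Even for exact reports, this replaces the product $\log K\cdot\log(1/\delta)$ in the bound of Altschuler and Talwar by a sum. The guarantees extend to single probes and to comparisons against the deployed configuration. If tasks may also depend on reports issued at least $\tau$ rounds earlier, the minimax regret for $m\ge1$ is $\Theta(\min\{T,\sqrt{mT\log K}+mT/\tau\})$.

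## 1 Introduction

Suppose an agent serves a stream of requests using one of several prompt–adapter pairs. An evaluation service scores the candidates after each request, and a selector uses the scores to decide when to change pairs. Changes should be rare, because a new pair inherits the context left by its predecessor. The evaluation service may read production logs, reuse production outputs, or score challengers against the pair in service. Its errors can therefore depend on what has been deployed. *Does low-switch learning require an evaluator that cannot see deployment?*

Kim et al. (2026) analyze this selection problem when a choice affects at most $m$ later rounds. They show that lazy exponential weights (EW) has expected policy regret $O(\sqrt{(1+m)T\log K})$, and they extend the bound to approximate reports and sparse probes. Each extension assumes that the entire evaluation process is independent of the selector's deployment randomness. Their supporting counterexample uses *losses* that react to deployment. It does not determine what happens when the losses are fixed and only the *reports* react.

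The difficulty is specific to selectors that retain their choices. A fresh draw has the intended law given the whole past. A retained configuration may already have influenced many of the reports that decide whether to keep it. Holding independent draws for fixed blocks avoids this feedback, but gives the usual $T^{2/3}$ rate (Arora et al., 2012).

We show that lazy EW needs the independence assumption, whereas the learning problem does not. The paper makes four contributions.

- *Failure of lazy selection.* An evaluator whose transcript has exactly the law of harmless independent noise forces regret $\Omega(T^{2/3})$ on lazy EW; see Section 3.
- *Matched marginals under reaction.* A clocked coupling preserves expected marginals against every nonanticipating evaluator. Any selector with this property must sometimes switch after a tied report; see Section 4.
- *High-probability regret.* A block variant controls realized regret under the same reaction. It improves the best high-probability bound we know of for exact feedback; see Section 5.
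- *Sparse feedback and adaptive tasks.* One probe or one comparison per round suffices. When tasks read the transcript with lag $\tau$, the additional cost is of order exactly $mT/\tau$; see Section 6.

## 2 Reports, Comparators, and Loss Decomposition

**Configurations and Losses.** Let $\mathcal C$ contain $K\ge2$ configurations, and let $T\ge2$. In round $t$ the selector deploys $A_t\in\mathcal C$ and incurs $\ell_t=F_t(A_{1:t})\in[0,1]$. The function $F_t$ depends only on its last $m+1$ arguments. Unless stated otherwise, all $F_t$ are fixed in advance.

Following Kim et al. (2026), define the *diagonal loss* $d_t(a)=F_t(a,\dots,a)$, and put $D_T=\sum_td_t$. Write

$$
\mathrm{Reg}_T=\sum_t\ell_t-\min_aD_T(a),\qquad
\mathrm{Sel}_T=\sum_td_t(A_t)-\min_aD_T(a).
$$

For a fixed distribution $Q$, let $R_T^{\rm pol}(Q)=\mathbb E\sum_t\ell_t-\langle Q,D_T\rangle$. For a positive prior $\mu$, let $C_Q=\mathrm{KL}(Q\|\mu)$.

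**Reactive Evaluation.** After $A_t$ is deployed, the evaluator issues a report $y_t\in[0,1]^{\mathcal C}$. The selector chooses $A_{t+1}$ from the reports and its own coins.

The *transcript* is $\mathcal G_t=\sigma(y_1,\dots,y_t)$. The *complete history* $\mathcal H_t$ also contains $A_{1:t}$, the coins that produced these choices, and the evaluator's randomness. We assume the following throughout.

**Assumption 1 (Nonanticipation).** For each $t\ge0$, the new coins used to choose $A_{t+1}$ are independent of $\mathcal H_t$.

Thus the evaluator may know the algorithm, all losses, the deployed configuration, and every coin already used.

**Definition 1 (Audit error).** The reports have audit error $(\epsilon_t)$ if there are $\mathcal G_{t-1}$-measurable scalars $c_t$ such that

$$
\big|\mathbb E[y_t(a)\mid\mathcal G_{t-1}]-d_t(a)-c_t\big|\le\epsilon_t\quad\text{for all }a.
$$

This condition constrains only the law of the transcript. Reports with zero audit error may still be biased given $A_t$. The definition includes both the approximate and the unbiased full-feedback models of Kim et al., with their independence hypothesis removed.

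**Loss Accounting.** Let $p_t$ be a $\mathcal G_{t-1}$-measurable target distribution. Then

$$
\sum_t\ell_t-\langle Q,D_T\rangle
=\underbrace{\sum_t\langle p_t-Q,d_t\rangle}_{\text{target regret}}
+\underbrace{\sum_t\big(d_t(A_t)-\langle p_t,d_t\rangle\big)}_{\text{sampling residual}}
+\underbrace{\sum_t\big(\ell_t-d_t(A_t)\big)}_{\text{signed state effect}}.
\tag{1}
$$

Let $S_T$ count switches. Each switch makes at most $m$ history windows nonconstant, so the state effect is at most $mS_T$. For lazy EW with an independent evaluator, the sampling residual has mean zero. Reaction can change this mean. Proofs are collected in Appendix A.

## 3 Reaction and Lazy Selection

The EW targets are $q_t(a)\propto\mu(a)\exp(-\eta\sum_{s<t}y_s(a))$. Lazy EW draws $A_1\sim\mu$. It keeps $A_t$ with probability $e^{-\eta y_t(A_t)}$, and otherwise redraws from $q_{t+1}$ (Geulen et al., 2010).

**Theorem 1 (Failure under an indistinguishable transcript).** There is an absolute constant $c>0$ with the following property. For every $T\ge2$ and $\eta>0$, there are two candidates, fixed stateless losses, and an evaluator reporting

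$$
y_t(a)=d_t(a)+\xi_t/4,
$$

such that $\xi_1,\dots,\xi_T$ are independent fair signs and lazy EW with the uniform prior has

$$
\mathbb E\,\mathrm{Reg}_T\ge cT^{2/3}.
$$

For $1/T\le\eta\le1/2$, there is also such an instance with $\mathbb E\,\mathrm{Reg}_T\ge cT\sqrt\eta$.

At the usual rate $\eta\asymp T^{-1/2}$, the regret is $\Omega(T^{3/4})$. Every loss difference is reported exactly. No test based on the transcript can distinguish this evaluator from one that flips independent coins.

The construction raises the common offset slightly more often when the deployed candidate is about to perform well. This tilt is centered using the posterior of $A_t$ given the transcript, so the signs remain fair. A tilt of size $\theta$ reveals order $\theta^2$ information per round, while refreshes restore uncertainty at rate $\eta$. The evaluator can therefore sustain $\theta\asymp\sqrt\eta$.

## 4 Clocked Selection and Policy Regret

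**Clocked Coupling.** Fix deterministic numbers $\lambda_t\in(0,1]$, and suppose the targets always satisfy $p_{t+1}\ge(1-\lambda_t)p_t$ coordinatewise. Draw $A_1\sim p_1$. After report $t$, a clock rings with probability $\lambda_t$. If it is silent, keep $A_t$. If it rings, draw $A_{t+1}$ from

$$
r_t=\frac{p_{t+1}-(1-\lambda_t)p_t}{\lambda_t}.
\tag{2}
$$

The reports affect where the selector moves, but have no effect on when it refreshes. Let $e_a$ denote the indicator vector of $a$.

**Lemma 1 (Matched marginals under reaction).** Put $X_t=e_{A_t}-p_t$. For every evaluator,

$$
\mathbb E[X_{t+1}\mid\mathcal H_t]=(1-\lambda_t)X_t.
$$

Consequently, $\Pr(A_t=a)=\mathbb E\,p_t(a)$ for all $t$ and $a$.

The lemma assumes nothing about the accuracy of the reports. *Clocked EW* applies it with $p_t=q_t$ and $\lambda_t=1-e^{-\eta}$.

**Theorem 2 (Expected policy regret).** If the reports have audit error $(\epsilon_t)$, clocked EW satisfies, for every fixed $Q$ and $\eta>0$,

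$$
\mathbb E\sum_td_t(A_t)-\langle Q,D_T\rangle\le\frac{C_Q}{\eta}+\frac{\eta T}{8}+2\sum_t\epsilon_t,
\qquad \mathbb E S_T\le\eta(T-1).
$$

Hence

$$
R_T^{\rm pol}(Q)\le C_Q/\eta+\eta\,[T/8+m(T-1)]+2\sum_t\epsilon_t.
\tag{3}
$$

Bound (3) is the one Kim et al. obtain for an independent evaluator, with the same constants. A uniform prior and zero audit error give order $\sqrt{(1+m)T\log K}$. When this is below $T$, it is optimal even for exact reports; see Appendix A.5.

**Switching on Ties.** Clocked EW sometimes switches although its target has not moved. This behavior is necessary, including for selectors with hidden memory.

**Proposition 1 (Necessary idle switching).** Suppose a selector satisfies $\Pr(A_s=a)=\mathbb E\,q_s(a)$ for all $s$ and $a$ against every evaluator. After any fixed reports $y_{1:t-1}$ followed by $y_t=0$,

$$
\Pr(A_{t+1}\ne A_t)\ge\tfrac12(1-e^{-\eta})(1-\|q_t\|_2^2).
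$$

Clocked EW switches with exactly twice the probability on the right.

In particular, centering the reports does not restore matched marginals for lazy EW, because the centered rule never switches on a tie.

## 5 High-Probability Guarantees

Theorem 2 controls the mean of the sampling residual. A single holding period can still contribute order $1/\eta$ to that residual. We now let the refreshes respond to reports more strongly than the weights do, which produces a gain that pays for these fluctuations.

**Block Clocked Selection.** Fix an integer $b\ge2$, and set $\lambda=1/b$ and $\eta=1/(20b)$. Divide time into blocks of length $b$, allowing a shorter last block. In each block:

1. Compute $q(a)\propto\exp(-\eta\sum y_t(a))$, summing over all earlier blocks. Draw the first configuration from $q$.
2. After each round $t$ except the block's last, keep the configuration with probability $1-\lambda$. Otherwise draw from

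$$
r_t(a)=q(a)\big(1+\langle q,y_t\rangle-y_t(a)\big).
\tag{4}
$$

We state the guarantee for a wider class of tasks. Tasks have *lag* $\tau\ge1$ if the function $F_t$ is $\mathcal G_{t-\tau}$-measurable, where $\mathcal G_s$ is trivial for $s\le0$. Fixed tasks have every lag. For adaptive tasks, $D_T$ is computed from the realized functions $F_t$.

**Theorem 3 (Realized regret).** Suppose the audit error is zero and the tasks have lag at least $b$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,

$$
\mathrm{Sel}_T\le80\,b\log\frac{5K}{\delta}+\frac{T}{3b},
\qquad
S_T\le\frac{3T}{b}+\log\frac5\delta.
\tag{5}
$$

For fixed tasks, a choice of $b$ depending only on $m,T,K,\delta$ gives, with the same probability,

$$
\mathrm{Reg}_T\le164\sqrt{(1+m)T\log(5K/\delta)}.
$$

For exact reports and a cost $\kappa\ge1$ per switch, Altschuler and Talwar (2018) bound $\mathrm{Sel}_T+\kappa S_T$ by $O(\sqrt{\kappa T\log K\log(1/\delta)})$. When $\kappa\log(5K/\delta)<T$, tuning (5) gives $O(\sqrt{\kappa T\log(K/\delta)})$. This has the same dependence on $K$ and $\delta$ as EW with unrestricted switching.

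## 6 Feedback and Task Extensions

**Single Probes and Incumbent Comparisons.** Suppose the evaluator examines one candidate $J_t$ per round and returns $Z_t\in[0,1]$. Group the rounds into batches of $K$, and deploy one configuration per batch. After choosing it, draw a fresh uniformly random order in which to probe all candidates. We consider two interfaces.

- *Absolute probes* ($g=1$). Given the earlier outcomes and the probe orders drawn so far, $Z_t$ has mean $d_t(J_t)$.
- *Incumbent comparisons* ($g=2$). Given everything preceding it, $Z_t$ has mean $(1+d_t(J_t)-\ell_t)/2$.

The second interface can be a single bit indicating whether the challenger lost to the deployed system. Its law depends on deployment by definition.

**Corollary 1 (One evaluation per round).** Treat each batch's $K$ outcomes as one report. For fixed tasks and $C_Q>0$, tuned clocked EW satisfies

$$
R_T^{\rm pol}(Q)\le2\sqrt{gTC_Q\,(gK/8+m)}+K.
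$$

Tuned block clocked selection satisfies $\mathrm{Reg}_T=O(\sqrt{(K+m)T\log(K/\delta)})$ with probability $1-\delta$.

The first bound has the order of the sparse-probe theorem of Kim et al., up to the unfinished batch, and needs no autonomous evaluator.

**Tasks That Read the Transcript.** Kim et al. allow tasks to depend on earlier probes when the evaluator is autonomous. We have allowed the evaluator to react when tasks are fixed. Combining the two permissions has a cost, because the transcript can carry deployed choices to the task generator.

**Theorem 4 (Minimax regret with lagged tasks).** Let $m,\tau\ge1$. Over tasks with lag $\tau$ and evaluators with zero audit error, the minimax value of $\mathbb E\,\mathrm{Reg}_T$ is

$$
\Theta\!\left(\min\left\{T,\ \sqrt{mT\log K}+\frac{mT}{\tau}\right\}\right),
$$

with absolute constants.

Thus regret is linear for $\tau\le m$, and adaptation does not change its order once $\tau\ge\sqrt{mT/\log K}$. The upper bound permits a hindsight comparator that depends on the evaluation noise.

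## 7 Related Work

**Policy Regret and Limited Switching.** The model of diagonal feedback, the state accounting, and the independence assumption come from Kim et al. (2026), who build on Arora et al. (2012) and Anava et al. (2015). The low-switch methods of Kalai and Vempala (2005), Geulen et al. (2010), and Altschuler and Talwar (2018) are analyzed for fixed loss sequences. Fully adaptive losses force linear regret with switching costs (Altschuler and Talwar, 2018; Azimzadeh and Bayraktar, 2026). The lag construction in Theorem 4 is a delayed form of their adversary, which penalizes the previous action. Avner et al. (2012) and Cheng et al. (2023) study evaluation that is decoupled from deployment.

**Random Refreshes and Steering.** The mixture decomposition (2) is the classical splitting device of Nummelin (1978). Asi et al. (2023) add forced refreshes to loss-dependent retention in order to obtain privacy. Lemma 1 relies on removing the loss-dependent retention altogether.

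Recent work on partial feedback uses moves within a block to offset second-order terms. Cesa-Bianchi et al. (2026) do so for feedback graphs, and Gan (2026) uses random switching times and a covariance correction for bandits. Kapralov and Panigrahy (2011) obtain gains from discounted sums. Theorem 3 uses this general idea. Its memoryless clock allows the reports to be biased given deployment, and its gain also absorbs the sampling variance.

**Concealed Information.** The evaluator in Theorem 1 acts on private information while leaving the public process distributed as noise. This idea comes from models of informed trading (Kyle, 1985).

## 8 Conclusion

An evaluator that watches deployment can defeat lazy EW without changing the law of its transcript. Refreshing on an independent clock prevents this, and a block variant gives square-root regret with high probability. For fixed tasks, an unbiased transcript and fresh selector coins suffice. When tasks also read the transcript, the additional regret is determined by the ratio of the influence horizon to the lag.

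## Appendix A Proofs

We use four standard facts (Cesa-Bianchi and Lugosi, 2006).

- **(E)** For every report sequence, $\sum_t\langle q_t-Q,y_t\rangle\le C_Q/\eta+\eta T/8$.
- **(H)** A mean-zero variable $U$ in an interval of length $w$ satisfies $\mathbb Ee^{\eta U}\le e^{\eta^2w^2/8}$.
- **(B)** A mean-zero variable with $|\eta U|\le1$ satisfies $\mathbb Ee^{\eta U}\le e^{\eta^2\mathbb EU^2}$.
- **(M)** If an adapted finite sequence satisfies $\mathbb E[e^{\eta U_j}\mid\text{past}]\le1$, then $\Pr(\sum_jU_j>L/\eta)\le e^{-L}$.

### A.1 Reaction and Lazy Selection

**Proof of Theorem 1.** Take $\mathcal C=\{0,1\}$ and deterministic signs $\sigma_t$. Set

$$
d_t(1)=\tfrac12+\sigma_t/4,\qquad d_t(0)=\tfrac12-\sigma_t/4.
$$

The reports lie in $[0,1]$. Their common offset cancels in EW, so the target probability of candidate $1$, written $q_t$ in this proof, is deterministic. Its log-odds are $-(\eta/2)\sum_{s<t}\sigma_s$. By Jensen's inequality and telescoping, the targets' cumulative loss is at least

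$$
-\eta^{-1}\log\big(\tfrac12e^{-\eta D_T(0)}+\tfrac12e^{-\eta D_T(1)}\big)\ge\min_aD_T(a).
$$

With $x_t=A_t-q_t$, identity (1) therefore gives

$$
\mathbb E\,\mathrm{Reg}_T\ge\tfrac12\sum_t\sigma_t\,\mathbb Ex_t.
\tag{6}
$$

First suppose $1/T\le\eta\le1/2$. Put $n=\lceil1/\eta\rceil$, so $2\le n\le T$. Let $\sigma_t$ start at $+1$ and change sign every $n$ rounds. The log-odds stay in $[-3/4,0]$, and hence $q_t(1-q_t)\ge3/16$.

*The transition.* Put $u_a=e^{-\eta y_t(a)}$. The probability $\Pr(A_{t+1}=1\mid\mathcal H_t)$ is $u_1+(1-u_1)q_{t+1}$ if $A_t=1$, and $(1-u_0)q_{t+1}$ if $A_t=0$. The average of these values with weights $q_t,1-q_t$ is $q_{t+1}$. Their difference is $u_1(1-q_{t+1})+u_0q_{t+1}$. Thus

$$
\mathbb E[x_{t+1}\mid\mathcal H_t]=\alpha_t(1-\beta\xi_t)x_t,
\tag{7}
$$

where $\beta=\tanh(\eta/4)\in[\eta/5,\eta/4]$ and

$$
\alpha_t=\cosh(\eta/4)\big[e^{-\eta d_t(1)}(1-q_{t+1})+e^{-\eta d_t(0)}q_{t+1}\big].
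$$

The numbers $\alpha_t$ are deterministic and satisfy $1-\eta\le\alpha_t\le e^{-\eta/4+\eta^2/32}\le1$.

*The evaluator.* Define $W_{T+1}=0$ and $W_t=\sigma_t+\alpha_tW_{t+1}$. Let $\theta=\sqrt\eta/10$ and $\pi_t=\Pr(A_t=1\mid\mathcal G_{t-1})$. The evaluator can compute $\pi_t$ from its earlier rules and reports. Having seen $A_t$, it draws $\xi_t\in\{\pm1\}$ with mean

$$
-\theta\operatorname{sgn}(W_{t+1})(A_t-\pi_t).
$$

Then $\mathbb E[\xi_t\mid\mathcal G_{t-1}]=0$, so the signs are independent and fair. Moreover,

$$
\mathbb E[\xi_tx_t\mid\mathcal G_{t-1}]=-v_t,\qquad
v_t:=\theta\operatorname{sgn}(W_{t+1})\,\pi_t(1-\pi_t).
$$

Put $z_t=\pi_t-q_t=\mathbb E[x_t\mid\mathcal G_{t-1}]$. Since $\xi_t$ is conditionally fair, $\mathbb E[x_t\mid\mathcal G_t]=z_t-\xi_tv_t$. Substituting in (7) gives

$$
z_{t+1}=\alpha_t\big[z_t+\beta v_t-\xi_t(v_t+\beta z_t)\big],\qquad z_1=0.
\tag{8}
$$

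*The posterior remains uncertain.* Square (8), and use $4\beta zv\le\beta^2z^2+4v^2$ and $|v_t|\le\theta/4$. This gives

$$
\mathbb Ez_{t+1}^2\le\alpha_t^2(1+2\beta^2)\,\mathbb Ez_t^2+6\,\mathbb Ev_t^2
\le(1-\eta/4)\,\mathbb Ez_t^2+3\theta^2/8.
$$

The last step uses $\alpha_t^2(1+2\beta^2)\le e^{-13\eta/32}\le1-\eta/4$. By induction, $\mathbb Ez_t^2\le3\theta^2/(2\eta)\le1/64$. The map $p\mapsto p(1-p)$ is $1$-Lipschitz on $[0,1]$, so

$$
\mathbb E\,\pi_t(1-\pi_t)\ge3/16-1/8=1/16.
$$

*The accumulated residual.* By (8), $\mathbb Ez_{t+1}-\alpha_t\mathbb Ez_t=\alpha_t\beta\,\mathbb Ev_t$. Summation by parts and $\alpha_t\ge1/2$ give

$$
\sum_t\sigma_t\,\mathbb Ex_t=\sum_{t<T}\alpha_t\beta W_{t+1}\,\mathbb Ev_t
\ge\frac{\beta\theta}{32}\sum_{t=2}^T|W_t|.
\tag{9}
$$

Let $h=\lfloor n/2\rfloor$, so $1/(3\eta)\le h\le1/\eta$. If $\sigma$ is constant on $t,\dots,t+h-1$, summing $\sigma_s=W_s-W_{s+1}+(1-\alpha_s)W_{s+1}$ yields

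$$
h\le|W_t|+|W_{t+h}|+\eta\sum_{s=t+1}^{t+h}|W_s|.
$$

There are at least $(n-h)\lfloor T/n\rfloor\ge T/4$ such starting points $t\ge2$. Summing over them gives $hT/4\le3\sum_{t\ge2}|W_t|$. Hence $\sum_{t\ge2}|W_t|\ge T/(36\eta)$. Equations (6) and (9) now give $\mathbb E\,\mathrm{Reg}_T\ge cT\sqrt\eta$, which is at least $cT^{2/3}$ when $\eta\ge T^{-2/3}$.

*Other learning rates.* Use signs $\xi_t$ independent of deployment, so that $\Pr(A_t=1)=q_t$. If $\eta<T^{-2/3}$, take $\sigma_t\equiv1$. Then $q_t>1/3$ for the first $\lceil T^{2/3}\rceil$ rounds, and the regret is at least $T^{2/3}/6$.

If $\eta>1/2$, alternate $\sigma_t$ every round. Each complete pair of rounds costs either candidate $1$. It costs the selector

$$
1+\tfrac12\big[(1+e^{-\eta/2})^{-1}-\tfrac12\big]\ge1.03.
$$

An unpaired last round adds nonnegative regret. The regret is therefore at least $0.03\lfloor T/2\rfloor$. ∎

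### A.2 Clocked Selection and Policy Regret

**Proof of Lemma 1.** By Assumption 1 and (2),

$$
\mathbb E[e_{A_{t+1}}\mid\mathcal H_t]=(1-\lambda_t)e_{A_t}+p_{t+1}-(1-\lambda_t)p_t.
$$

Subtract the $\mathcal H_t$-measurable vector $p_{t+1}$. Since $\mathbb EX_1=0$ and each $\lambda_t$ is deterministic, induction gives $\mathbb EX_t=0$. ∎

**Proof of Theorem 2.** The EW normalizer $\langle q_t,e^{-\eta y_t}\rangle$ is at most one. Hence $q_{t+1}\ge e^{-\eta}q_t$, and the coupling is well defined. Because $d_t$ is fixed, Lemma 1 shows that the sampling residual has mean zero.

The vector $q_t-Q$ is $\mathcal G_{t-1}$-measurable, sums to zero, and has $\ell_1$ norm at most two. Definition 1 therefore gives

$$
\mathbb E\langle q_t-Q,d_t\rangle\le\mathbb E\langle q_t-Q,y_t\rangle+2\epsilon_t.
$$

Sum and apply (E). A switch requires a ring, which has probability $1-e^{-\eta}\le\eta$. Identity (1) then gives (3). ∎

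**Proof of Proposition 1.** Write $q=q_t$ and $\lambda=1-e^{-\eta}$. Let $P_y(a,a')$ be the probability of $A_{t+1}=a'$ given $A_t=a$ when the report is $y$. Let $q^y$ be the resulting EW target, so $q^0=q$.

Compare two evaluators with the same fixed earlier reports. One reports $0$. The other reports $y$ if $A_t=a$, and $0$ otherwise. Subtracting their marginal identities and dividing by $q(a)$ gives

$$
P_y(a,a')-P_0(a,a')=q^y(a')-q(a').
$$

Take $y=e_{a'}$ and use $P_y\ge0$. Then

$$
P_0(a,a')\ge q(a')-\frac{(1-\lambda)q(a')}{1-\lambda q(a')}\ge\lambda q(a')(1-q(a')).
$$

Summing over unordered pairs of distinct candidates, the switching probability is at least

$$
\lambda\sum_{\{a,a'\}}q(a)q(a')\big(2-q(a)-q(a')\big)\ge\tfrac\lambda2(1-\|q\|_2^2).
$$

Clocked EW has $r_t=q$ on a tie, so its switching probability is $\lambda(1-\|q\|_2^2)$. ∎

### A.3 High-Probability Guarantees

**Proof of Theorem 3.** Put $\rho=1-\lambda\ge1/2$ and $L=\log(5/\delta)$. We establish five inequalities, each failing with probability at most $e^{-L}$. The sampling residual is analyzed in the filtration $\mathcal H$, and the report noise in the filtration $\mathcal G$.

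*One block.* Number the block's rounds $1,\dots,n$, where $n\le b$. Let $q$ be its weight vector, and take variances and covariances of vectors under $q$. By the lag assumption, $q$ and $d_1,\dots,d_n$ are determined by the transcript before the block. So are the quantities

$$
B=\sum_sd_s,\qquad W_s=d_s+\rho W_{s+1}\quad(W_{n+1}=0),
$$

$$
V_s=\operatorname{Var}(W_s),\qquad \mathcal E=V_1+\lambda\sum_{s=2}^nV_s.
$$

We have $B=W_1+\lambda\sum_{s\ge2}W_s$. These coefficients sum to at most two, so Cauchy–Schwarz gives

$$
\operatorname{Var}(B)\le2\mathcal E.
\tag{10}
$$

Next, sum the identity $V_s-\rho^2V_{s+1}=\operatorname{Var}(d_s)+2\rho\operatorname{Cov}(d_s,W_{s+1})$. Using $1-\rho^2\ge\lambda$, $\operatorname{Var}(d_s)\le1/4$, and $1\le2\rho\le2$, we obtain

$$
\sum_s\operatorname{Cov}(d_s,W_{s+1})\ge\mathcal E/2-n/4.
\tag{11}
$$

The vector $r_s$ in (4) sums to one and satisfies $0\le r_s\le2q$. Define $p_1=q$ and $p_{s+1}=\rho p_s+\lambda r_s$, so $p_s\le2q$. The algorithm is the clocked coupling for these targets, with a certain ring at each block boundary. Unrolling the recursion gives

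$$
\sum_s\langle p_s,d_s\rangle=\langle q,B\rangle-\lambda\sum_s\operatorname{Cov}(y_s,W_{s+1}).
$$

Define

$$
\Delta=\sum_s\langle X_s,d_s\rangle,\qquad
N=-\lambda\sum_s\operatorname{Cov}(y_s-d_s,W_{s+1}).
$$

By (11),

$$
\sum_sd_s(A_s)\le\langle q,B\rangle-\lambda\mathcal E/2+\lambda n/4+\Delta+N.
\tag{12}
$$

Below, a subscript $j$ identifies the block, and $q^{(j)}$ is its weight vector.

*Sampling residual.* Summation by parts gives

$$
\Delta=\langle X_1,W_1\rangle+\sum_{s=2}^n\langle X_s-\rho X_{s-1},W_s\rangle.
$$

Condition on the complete history before the block. By Lemma 1, the displayed terms are martingale differences. The first has variance $V_1$.

Put $\overline W_s=W_s-\langle q,W_s\rangle$. Term $s\ge2$ is $W_s(A_s)$ minus its mean given $\mathcal H_{s-1}$. Its conditional variance is therefore at most

$$
\lambda\sum_ar_{s-1}(a)\big(\overline W_s(a)-\overline W_s(A_{s-1})\big)^2
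\le4\lambda V_s+2\lambda\overline W_s(A_{s-1})^2.
$$

Given the history before the block, Lemma 1 shows that the law of $A_{s-1}$ is the mean of $p_{s-1}$. It is thus at most $2q$, and the last display has mean at most $8\lambda V_s$.

Hence $\Delta$ has conditional mean zero and conditional second moment at most $8\mathcal E$. Also $|\eta\Delta|\le\eta b\le1$. Facts (B) and (M) give

$$
\sum_j\Delta_j\le8\eta\sum_j\mathcal E_j+L/\eta.
\tag{13}
$$

*Noise in the refreshes.* A common offset has zero covariance with every vector. Zero audit error therefore makes the summands of the $N_j$ martingale differences for $\mathcal G$. Both $y_s$ and $\lambda W_{s+1}$ take values in $[0,1]$, so their covariance lies in $[-1/4,1/4]$. Facts (H) and (M) give

$$
\sum_jN_j\le\eta T/32+L/\eta.
\tag{14}
$$

*Noise in the weights.* Return to global round indices, and put $y'_t(a)=y_t(a)-c_t$. Define

$$
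\Phi_j=\frac1K\sum_a\exp\Big(-\eta\sum_{t\text{ before block }j}y'_t(a)\Big).
$$

Then $\Phi_1=1$ and $\Phi_{j+1}/\Phi_j=\langle q^{(j)},\exp(-\eta\sum_{t\text{ in block }j}y'_t)\rangle$. Condition on the transcript before block $j$, and apply (H) successively to its $n_j$ rounds, for each candidate. The mean of the ratio is at most

$$
e^{\eta^2n_j/8}\langle q^{(j)},e^{-\eta B_j}\rangle
\le\exp\big(\eta^2n_j/8-\eta\langle q^{(j)},B_j\rangle+2\eta^2\mathcal E_j\big),
$$

where we used (B) and (10). The final value of $\Phi$ is at least $K^{-1}\exp(-\eta\min_a\sum_ty'_t(a))$. Thus (M) gives

$$
\sum_j\langle q^{(j)},B_j\rangle\le\min_a\sum_ty'_t(a)+2\eta\sum_j\mathcal E_j+\frac{\eta T}8+\frac{L+\log K}{\eta}.
\tag{15}
$$

Facts (H) and (M), with a union bound over candidates, also give

$$
\sum_ty'_t(a)\le D_T(a)+\frac{\eta T}8+\frac{L+\log K}{\eta}\quad\text{for all }a.
\tag{16}
$$

*Combining the bounds.* Sum (12) over blocks and insert (13)–(16). The coefficient of $\sum_j\mathcal E_j$ is $10\eta-\lambda/2=0$. Therefore

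$$
\mathrm{Sel}_T\le\frac{4L+2\log K}{\eta}+\frac{9\eta T}{32}+\frac{\lambda T}4
\le80b(L+\log K)+\frac T{3b}.
$$

There are fewer than $T/b$ block boundaries. The number $M$ of other rings satisfies $\mathbb Ee^M\le e^{2T/b}$. This gives the fifth inequality, $M\le2T/b+L$. A union bound proves (5).

For the last claim, put $\Lambda=\log(5K/\delta)$ and $R=\sqrt{(1+m)T\Lambda}$. If $(1+m)\Lambda\ge T$, then $\mathrm{Reg}_T\le T\le R$ for any $b$. Otherwise take $b=\lceil R/\Lambda\rceil\in[2,2R/\Lambda]$. Then $\mathrm{Sel}_T+mS_T\le160R+3R+m\Lambda\le164R$. ∎

### A.4 Single Probes and Incumbent Comparisons

**Proof of Corollary 1.** Let $n=\lfloor T/K\rfloor$, and keep the last configuration during any unfinished batch. That batch contributes at most $K$ to regret. Let $\bar d_j$ be the average diagonal loss in batch $j$, and let $y_j(a)$ be the outcome of the probe of $a$.

Each candidate is probed at a uniformly random position. For absolute probes, $y_j$ therefore has mean $\bar d_j$ given the earlier reports.

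For comparisons, condition on everything before the order is drawn. The batch's deployed losses are already determined, with some average $\bar\ell_j$. Hence $y_j(a)$ has mean $\bar d_j(a)/2+(1-\bar\ell_j)/2$.

In both cases, the tower property gives zero audit error for the fixed losses $\bar d_j/g$. Apply the two component bounds of Theorem 2 to the $n$ batches, and multiply the first by $gK$. This gives

$$
R_T^{\rm pol}(Q)\le gKC_Q/\eta+\eta\,(gT/8+mT/K)+K.
$$

Optimizing $\eta$ proves the expected bound.

With $\Lambda=\log(5K/\delta)$, Theorem 3 similarly gives

$$
\mathrm{Reg}_T=O\Big(Kb\Lambda+\frac{(K+m)T}{Kb}+m\Lambda\Big).
$$

If $(K+m)\Lambda<T$, choose $b=\lceil K^{-1}\sqrt{(K+m)T/\Lambda}\rceil\ge2$. Otherwise the bound $\mathrm{Reg}_T\le T$ suffices. ∎

### A.5 Tasks That Read the Transcript

**Proof of Theorem 4.** *Upper bound.* If $\tau=1$ or $m\log K\ge T$, use $\mathrm{Reg}_T\le T$. Otherwise set

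$$
b=\min\{\tau,\lceil\sqrt{mT/\log K}\rceil\}\ge2.
$$

For this fixed algorithm, (5) holds for every $\delta$. Integrating the tail gives $\mathbb E\,\mathrm{Reg}_T=O(b\log K+mT/b+m)$, which has the stated order.

*Lower bound for fixed tasks.* This is the standard random-loss construction, and it applies to every $m\ge0$. Put

$$
h=\min\{m+1,T\},\quad N=\lfloor T/h\rfloor,\quad k=\min\{\lfloor\log_2K\rfloor,N\},\quad n=\lfloor N/k\rfloor.
$$

Label the candidates by $k$-bit strings, using every string. Assign $n$ disjoint runs of $h$ rounds to each bit, and give all other rounds zero loss. For each run, draw an independent fair bit in advance. Every round of the run has loss one if the assigned bit of the run's *first* configuration disagrees with it, and zero otherwise. These losses have influence horizon at most $m$. Let the reports be exact.

Every selector has expected loss $h/2$ per run. The best candidate agrees with the majority for each bit. A sum $U$ of $n$ fair signs satisfies $\mathbb E|U|\ge(\mathbb EU^2)^{3/2}/(\mathbb EU^4)^{1/2}\ge\sqrt{n/3}$. Since $hkn\ge T/4$, the expected regret is at least

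$$
\tfrac12hk\sqrt{n/3}=\Omega\big(\min\{T,\sqrt{(1+m)T\log K}\}\big).
$$

Some fixed realization attains this bound.

*Lower bound from the lag.* If $\tau>T/2$, then $\min\{T,mT/\tau\}\le\min\{T,\sqrt{2mT}\}$, and the previous construction suffices. Suppose $\tau\le T/2$.

Fix a surjection $\chi:\mathcal C\to\{0,1\}$. Put $k=\lceil\tau/m\rceil$ and $\gamma=1/(4k)$. Let $d_t\equiv1/2$ for $t\le\tau$, and afterwards let

$$
d_t(a)=\tfrac12+\gamma\mathbf 1\{\chi(a)=\chi(A_{t-\tau})\}.
$$

Define $F_t(a_{1:t})$ as $d_t(a_t)$, plus $1/4$ if its last $m+1$ arguments are not all equal. The evaluator reports

$$
y_t(a)=d_t(a)+\tfrac14\big(\chi(A_t)-\mathbb E[\chi(A_t)\mid\mathcal G_{t-1}]\big).
$$

All losses and reports lie in $[0,1]$. By induction, $\chi(A_t)$ can be recovered from $\mathcal G_t$. Thus the tasks have lag $\tau$, and the audit error is zero with $c_t=0$.

Let $M_h$ count the rounds $t\le T$ for which $A_s\ne A_{s-1}$ for some $s\in(t-h,t]$. If $M_\tau$ counts $t$, then $M_m$ counts one of $t,t-m,\dots,t-(k-1)m$. Hence $M_\tau\le kM_m$. On every trajectory,

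$$
\sum_t\ell_t\ge T/2+\gamma(T-\tau-M_\tau)+M_m/4\ge T/2+\gamma(T-\tau).
$$

Averaging two candidates with different labels gives $\min_aD_T(a)\le T/2+\gamma(T-\tau)/2$. Therefore

$$
\mathrm{Reg}_T\ge\frac{T-\tau}{8\lceil\tau/m\rceil}\ge\frac1{32}\min\{T,mT/\tau\}.
$$

Taking the larger of the two lower bounds completes the proof. ∎

## Appendix B Limitations

The candidate family is fixed, and tuning uses $T$ and an upper bound on $m$. Theorem 4 also uses $\tau$. Its comparator is evaluated on the realized tasks and does not rerun the task generator.

Theorem 1 concerns the stated lazy rule. For its centered variant we prove that matched marginals fail, but we give no regret lower bound. We do not determine the minimax regret when the evaluator knows the selector's future coins.

The results are theoretical, and the constants in Theorems 1 and 3 have not been optimized.
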